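# SharedReduce: Order-Optimal Gradient Aggregation over All Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact gradient aggregation when every node has at most $n$ children and must tolerate $s$ stragglers among them. CodedReduce (CR) attains the smallest computation load $r_{\mathsf{CR}}$ on the regular tree of depth $L$, but it stores order $(s+1)^L$ copies of the data. We optimize the topology together with the code. Every scheme on every acyclic network with $N$ workers and depth $L$ has load at least $\max\{r_{\mathsf{CR}},(s+1)/N\}$. For all $n\ge2(s+1)$, our scheme SharedReduce (SR) attains this bound within an absolute constant factor. In particular, it reaches load $(1+\varepsilon)r_{\mathsf{CR}}$ with $O_\varepsilon(s+1)$ copies of the data, at the same depth, fan-in, message size and resiliency as CR. The condition on $n$ is sharp: for $s+1<n<2(s+1)$, the optimal load can exceed the bound by a power of $N$. We determine the order of the exponent when $n\ge\frac32(s+1)$.

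## I. Introduction

Each iteration of distributed gradient descent adds up partial gradients held by many workers. It is delayed if one node must receive too many messages or must wait for a slow worker.

Gradient Coding (GC) [2] deals with slow workers through redundant data. With $N$ workers attached directly to a master, it tolerates $s$ stragglers at the optimal load of a fraction $(s+1)/N$ of the data per worker. Later work gave polynomial constructions [3], shorter messages [4] and codes for arbitrary placements [5]. In all of these, the master has $N$ incoming links.

Reisizadeh, Prakash, Pedarsani and Avestimehr [1] reduced the fan-in to $n$ by applying GC at every parent of a regular tree of depth $L$. Their main theorem states that the optimal load on this tree is

$$
r_{\mathsf{CR}}(L)=\frac1{\frac n{s+1}+\dots+\left(\frac n{s+1}\right)^L}. \tag{1}
$$

Tree codes have since been extended to non-uniform loads [6] and to delays and partial stragglers [7]. Tang et al. [8] found the optimal load of two-layer relay hierarchies. Gholami et al. [9] treated such hierarchies with shorter messages and adversarial nodes.

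In [1], [8] and [9], each worker has one parent, and the redundancies of successive layers multiply. CR therefore needs order $(s+1)^L$ copies of the data, where GC needs $s+1$.

Networks with several parents per node are classical in fault tolerance. One replicates each node and sends each message to all replicas, as in von Neumann's multiplexing [10] and the AllReduce of Zhao and Canny [11]. This needs only $s+1$ copies. However, it rounds $n/(s+1)$ down in every layer, which raises the load exponentially in $L$ unless that ratio is an integer. We are led to the following question.

> *Among all networks of fan-in $n$, is there one that has both the load of CR and the redundancy of GC?*

Up to absolute constants, the answer is yes when $n\ge2(s+1)$. It is no when $s+1<n<2(s+1)$.

Our scheme rests on two ideas. First, parents that need proportional coded gradients can share the workers that compute them. Second, we make such coincidences frequent by inserting small gaps into the cyclic data allocation. After a few layers, the gaps reduce all older coding coefficients to a single scalar, and their total cost is summable. The device is reminiscent of the unused intervals in bounded-delay arithmetic coding [12].

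We prove three results.

- Theorem 1 extends the converse of [1] to every acyclic network and to nonlinear schemes. It also shows that no tree on the same workers improves on CR.
- Theorem 2 matches the converse within an absolute constant for all $n\ge2(s+1)$, $N$ and $L$. It attains the load of CR, up to a factor $1+\varepsilon$, with $\Omega_\varepsilon((s+1)^{L-1})$ times fewer workers.
- Theorem 3 establishes a different trade-off below this threshold. Its proof starts from the intersection property behind load bounds for quorum systems [13].

## II. Problem Setup and Background

Throughout, $0\le s<n$, $[P]=\{1,\dots,P\}$, and

$$
k=s+1,\qquad b=n/k,\qquad q=\lfloor b\rfloor .
$$

### A. Problem Setting

A data set $\mathcal D$ has $d$ points with partial gradients $\mathbf g_x\in\mathbb R^p$. The master needs $\mathbf g=\sum_{x\in\mathcal D}\mathbf g_x$.

A *network* is a directed acyclic graph on the master and the workers, with no edge leaving the master. An edge $v'\to v$ makes $v'$ a *child* of $v$. Every node has at most $n$ children and at most $n$ parents. The *depth* is the largest number of edges on a path.

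Worker $v$ stores $\mathcal D_v\subseteq\mathcal D$ and computes the corresponding gradients. The master stores nothing. Each worker sends one vector in $\mathbb R^p$ to its parents. This vector may be any function of its own gradients, the messages it received, and their senders.

A scheme is *resilient* if the master recovers $\mathbf g$, for all gradient values, whenever each node misses at most $s$ of its incoming messages. The missed messages are chosen separately at each node. On a regular tree this is the model of [1].

The *load* is $r=\max_v|\mathcal D_v|/d$, so $Nr$ bounds the average number of copies of a data point. For $N\ge k$ and $L\ge1$, let $r^*(N,L)$ be the infimum of the loads of resilient schemes with at most $N$ workers and depth at most $L$. As in [1], $d$ may be taken suitably divisible.

### B. CodedReduce

CR uses the regular tree with $n+\dots+n^L$ workers. Each worker keeps part of the data assigned to its subtree. It places every remaining point in $k$ of its $n$ child subtrees, with GC coefficients. This gives load (1).

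### C. Replicated Trees

The following baseline combines fractional repetition [2] with node replication [10], [11]. Take a rooted tree with at most $q$ children per vertex and $m\le q+\dots+q^L$ non-root vertices within depth $L$. Replace each non-root vertex by $k$ workers storing the same $1/m$ of the data, and join adjacent groups completely.

Every node hears from at least one member of each child group, so it can forward the sum over its subtree. Hence

$$
r^*(km,L)\le 1/m\qquad\text{for }1\le m\le q+\dots+q^L. \tag{2}
$$

**Table I.** Guarantees at depth $L$ for $n\ge2k$.

| Scheme | Load | Workers | Average number of copies |
|---|---|---|---|
| CR | $r_{\mathsf{CR}}=\Theta(b^{-L})$ | $\Theta(k^Lb^L)$ | $\Theta(k^L)$ |
| Replicated tree | $\Theta(q^{-L})$ | $\Theta(kq^L)$ | $k$ |
| SR | $(1+\varepsilon)r_{\mathsf{CR}}$ | $O_\varepsilon(kb^L)$ | $O_\varepsilon(k)$ |

## III. Proposed SharedReduce Scheme

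We describe the scheme, illustrate its allocation step, and then state its guarantees.

### A. Description of SR Scheme

Split the data into $M$ equal blocks, ordered from left to right. A *task* is a vector $f\in\mathbb R^M$. Its *value* is the linear combination of the block gradients with coefficients $f$. A *run* of $f$ is a maximal interval on which $f$ is a nonzero constant.

A *plan* of depth $H$ consists of layers $0,\dots,H$ of tasks, where layer $0$ contains only the all-ones task. Each task $f$ comes with:

- a *local part* $f^{\mathrm{loc}}$, which is zero in layer $0$;
- a list of at most $n$ tasks from the next layer, with repetitions allowed.

We require $f-f^{\mathrm{loc}}$ to lie in the span of the list after any $s$ or fewer entries are deleted. Lists in layer $H$ are empty. Discarding zero tasks, or merging proportional tasks of one layer, preserves this requirement.

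**GapAlloc.** This sub-routine receives a task whose support is partitioned into *classes*. It places the classes around a circle with gaps between them and applies a cyclic gradient code. A child that meets several classes also contains the gaps between them, so it receives less data. Appendix A gives the exact procedure.

**SR.Allocate.** The plan is built from the master downward in *phases* of several layers.

1. At the start of a phase, the classes of each task are its runs.
2. Each task outside layer $0$ may keep some data as its local part. GapAlloc distributes the rest. Children inherit classes by intersection.
3. The gaps grow relative to the task size. By the last layer of the phase, each task meets only one class.
4. Proportional tasks in that layer are merged.

Appendix C specifies the parameters. In some regimes, a bounded number of bottom layers use plain replication.

**SR.Execute.** Each task is assigned to at least $k$ workers. A worker computes the value of its local part, decodes the remainder from its children, and sends the sum to its parents.

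### B. An Example for SR

**Example 1.** Let $n=5$ and $s=1$, so $b=5/2$. Suppose a task has three classes A, B, C of four blocks each. With child capacity $8$ and gap length $2$, GapAlloc uses a circle of five segments:

`AAAA | ..BB | BB.. | CCCC | ....`

Each child gets two cyclically consecutive segments. Every block reaches two children, so one straggler is tolerated. A child meeting $J$ classes has at most $8-2(J-1)$ blocks.

Here the gap is a quarter of the capacity. SR multiplies this ratio by $4/3$ per layer and starts each phase so that the final ratio is $1$. At that point no child can meet two classes.

For these $n$ and $s$, CR reaches load $\Theta(2.5^{-L})$ with $\Theta(5^L)$ workers, and a replicated tree reaches only $\Theta(2^{-L})$. SR reaches $\Theta(2.5^{-L})$ with $\Theta(2.5^L)$ workers.

### C. Theoretical Guarantees of SR

**A Converse for All Networks.** The following is proved in Appendix B.

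**Theorem 1.** For all $n,s,N,L$,

$$
r^*(N,L)\ge\max\{r_{\mathsf{CR}}(L),\,k/N\}. \tag{3}
$$

Moreover, if $n>k$, every resilient scheme on a tree with at most $n+\dots+n^L$ workers has load at least $r_{\mathsf{CR}}(L)$, whatever the shape and depth of the tree.

**Computation Load Optimality.** Our main result is proved in Appendix C.

**Theorem 2.**

(a) If $k$ divides both $n$ and $N$, then equality holds in (3).

(b) There is an absolute constant $C$ such that, for all $n\ge2k$, $N\ge k$ and $L\ge1$,

$$
r^*(N,L)\le C\max\{r_{\mathsf{CR}}(L),\,k/N\}.
$$

(c) For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for all $n\ge2k$ and $L\ge1$,

$$
r^*(N,L)\le
\begin{cases}
(1+\varepsilon)\,r_{\mathsf{CR}}(L) & \text{if } N\ge C_\varepsilon k/r_{\mathsf{CR}}(L),\\[2pt]
(1+\varepsilon)/\lfloor N/k\rfloor & \text{if } k\le N\le k/(C_\varepsilon r_{\mathsf{CR}}(L)).
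\end{cases}
$$

Part (a) needs only Theorem 1 and replicated trees. The new construction is needed for (b) and (c).

**Remark 1.** Let $n\ge2k$. CR uses at least $k^Lb^L$ workers, whereas $O_\varepsilon(kb^L)$ suffice for nearly the same load and the same depth. Alternatively, keep all $N$ workers of CR and allow depth $\log_b(N/k)+O(1)$. The load then falls to $O(k/N)$, a factor $\Omega(k^{L-1})$ below that of every tree on these workers. By (3), this depth is optimal for that load up to an additive constant.

**Remark 2.** The saving requires workers to have several parents. The edges between consecutive layers form a bipartite graph of maximum degree at most $n$, so by König's edge-coloring theorem they split into $n$ matchings. If one message takes time $t_c$, all transmissions fit in a single-port schedule of length $nLt_c$. This equals the leading communication term in the upper bound of [1, Theorem 2].

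**The Threshold at $n=2k$.** The following is proved in Appendix D.

**Theorem 3.** Let $k<n<2k$ and $t=\lceil k/(n-k)\rceil$. Every resilient scheme with $N$ workers, depth at most $L$ and load $r\le1/16$ satisfies

$$
L\ge\frac{\ln^2(1/(16r))}{2\ln n\,\ln(8Nr)}. \tag{4}
$$

There are $\kappa_1,\kappa_2>0$, depending only on $n$, such that for all sufficiently large $N$ and all $L\ge\ln N$,

$$
\kappa_1\frac{\ln^2N}{L}\le\ln\big(Nr^*(N,L)\big)\le\kappa_2\left[\left(\frac{\ln^tN}{L}\right)^{1/(t-1)}+\ln\ln N\right]. \tag{5}
$$

**Remark 3.** Take $N=\lceil b^L\rceil$ with $L\to\infty$. The right side of (3) is $O(1/N)$, while (5) gives $r^*\ge N^{-1+\kappa_1\ln b}$. Thus the conclusion of Theorem 2(b) fails for every pair with $k<n<2k$.

If $\frac32k\le n<2k$, then $t=2$, and (5) gives

$$
\ln(Nr^*)=\Theta(\ln^2N/L)\qquad\text{for }\ln N\le L\le \ln^2N/\ln\ln N .
$$

This range includes $(n,s)=(3,1)$, the running example of [1].

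## IV. Numerical Evaluation

The larger experiments in [1] use $N=156$, $n=12$, $L=2$ and $s\in\{1,2,3,5\}$. In each case $k$ divides $n$ and $N$, so Theorems 1 and 2(a) give the exact optima over all networks. Table II lists these values, which are computed from the formulas and are not timing measurements.

**Table II.** Exact optima for $n=12$.

| $s$ | Load of CR with 156 workers | Fewest workers for that load at depth 2 | Least load with 156 workers | Least depth attaining it |
|---|---|---|---|---|
| 1 | 1/42 | 84 | 1/78 | 3 |
| 2 | 1/20 | 60 | 1/52 | 3 |
| 3 | 1/12 | 48 | 1/39 | 3 |
| 5 | 1/6 | 36 | 1/26 | 4 |

## V. Conclusion

For $n\ge2(s+1)$, the optimal load over all networks is $\max\{r_{\mathsf{CR}},(s+1)/N\}$ up to an absolute constant. In this range, the exponential redundancy of tree gradient codes disappears once parents may share children. For $s+1<n<2(s+1)$, inequality (4) shows that load $O(r_{\mathsf{CR}})$ forces redundancy exponential in $L$ on every network.

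Two matters remain open. The constants in Theorem 2 are large and have not been optimized. The two sides of (5) do not match in general when $s+1<n<\frac32(s+1)$.

## Appendix A: Computation Allocation Sub-routines

We start with the standard polynomial gradient code [3], [5].

**Lemma 1.** Let $f$ be a task. Assign to each $x\in\operatorname{supp}f$ a set $E_x\subseteq[P]$ with $|E_x|\ge Q$. For $e\in[P]$, define on this support

$$
f_e(x)=f(x)\prod_{e'\in[P]\setminus E_x}(1-e/e'),
$$

and set $f_e=0$ elsewhere. Then $f_e(x)\ne0$ exactly when $e\in E_x$, and $f$ is in the span of any $P-Q+1$ of the $f_e$.

*Proof.* The formula is a vector-valued polynomial in $e$ of degree at most $P-Q$, with value $f$ at $e=0$. Interpolate. ∎

If a plan has $T_l$ tasks in layer $l$, define its *cost* as $\sum_{l=1}^H(H-l+1)T_l$.

**Lemma 2.** A plan of depth $H$ on $M$ blocks, whose local parts have at most $u$ blocks each, yields a resilient scheme of depth at most $H$ and load at most $u/M$. The numbers $N_l$ of workers in its layers satisfy

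$$
N_l\le kT_l+N_{l-1},\qquad N_0=0.
$$

In particular, the total number of workers is at most $k$ times the cost.

*Proof.* A task listed $k$ times survives any $s$ deletions, so we may trim all multiplicities to at most $k$. Assign layer $0$ to the master and proceed downward. Each node issues one request per entry in the list of its task.

Give a task requested $F$ times $\max\{k,\lceil F/n\rceil\}$ workers. Distribute its requests cyclically among them, keeping requests from the same node consecutive. The requests of one node then go to distinct workers, and each worker has at most $n$ parents.

In layer $1$ we have $F\le k$. In a layer $l\ge2$, there are at most $nN_{l-1}$ requests in total, and a task gets at most $k+F/n$ workers. This proves the count. By upward induction, every node obtains the value of its task. ∎

Call $(P,Q)$ *admissible* if $P\lceil k/Q\rceil\le n$. If each of $P$ tasks is listed $\lceil k/Q\rceil$ times, then $s$ deletions remove all copies of at most $Q-1$ of them. Thus a code of length $P$ tolerating $Q-1$ erasures can be used in a plan.

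**Lemma 3.** Let $b\ge2$ and let $D\ge2$ be an integer. There is an admissible pair with $Q\le D^2$ and

$$
\max\{2,(1-2/D)b\}\le P/Q\le b .
$$

*Proof.* Admissibility implies $P/Q\le b$. If $k\le D^2$, take $(n,k)$. Otherwise take $Q=D$ and $P=\lfloor n/\lceil k/D\rceil\rfloor$. Since $\lceil k/D\rceil\le(1+1/D)k/D$,

$$
P/Q\ge(1-1/D)b-1/D\ge(1-2/D)b.
$$

If $P/Q<2$, replace the pair by $(2,1)$. ∎

GapAlloc operates on *cells*, which are equal groups of consecutive blocks. Tasks are constant on cells, and classes are unions of cells. A nonzero task whose support $S$ meets $J$ classes is *$(w,\lambda)$-light* if

$$
|S|\le\big(1-(J-1)\lambda\big)w,
$$

with $|S|$ and $w$ measured in the same unit. Increasing $w$ preserves lightness. A $(w,1)$-light task meets exactly one class.

**Lemma 4 (GapAlloc).** Measure sizes in cells. Let $c=P/Q\ge2$ and $0<\lambda\le1$, and suppose $w/Q$ and $\lambda w/Q$ are positive integers. If $f$ is $(cw,\frac34\lambda)$-light, there are tasks $f_1,\dots,f_P$, supported within $\operatorname{supp}f$, such that:

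- each $f_e$ is zero or $(w,\lambda)$-light;
- $f$ is in the span of any $P-Q+1$ of them.

*Proof.* For $P'\ge Q$, the *cyclic code* $\mathcal C(P',y)$ has positions $0,\dots,P'y-1$ on a circle, divided into $P'$ segments of length $y$. Child $e$ receives the $Q$ consecutive segments starting with the $e$-th. Once cells are placed at distinct positions, Lemma 1 gives child tasks that tolerate $Q-1$ erasures.

We always place the cells of a class consecutively, in their original order. Let $S=\operatorname{supp}f$ meet $J$ classes, and put $\tau=\lambda w$. The hypothesis is

$$
|S|+\tfrac{3c}4(J-1)\tau\le cw. \tag{6}
$$

*Case 1: $J\ne2$ or $c\ge8/3$.* Use $\mathcal C(P,w/Q)$, which has $cw$ positions. If $J\ge2$, leave $\tau$ empty positions after each class. This fits by (6), because $J\le\frac{3c}4(J-1)$ when $J\ge3$, and also when $J=2$ and $c\ge8/3$.

A child receives an arc of $w$ positions. If the arc meets $J'$ classes, it contains at least $J'-1$ whole gaps. It therefore has at most $w-(J'-1)\tau$ cells.

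*Case 2: $J=2$ and $c<8/3$.* Let the classes be $S'$ and $S''$, with $|S'|\ge|S''|$. Encode the first $\min\{w,|S'|\}$ cells of $S'$ with $\mathcal C(Q,w/Q)$. These $Q$ children meet one class and are light.

If $|S'|\le w$, encode $S''$ with $\mathcal C(P-Q,w/Q)$. It fits because $|S''|\le w\le(c-1)w$, and these children also meet at most one class.

If $|S'|>w$, then by (6) and $c\le4$ the number of remaining cells satisfies

$$
0<|S|-w\le(c-1)w-\tfrac{3c}4\tau\le(c-1)(w-\tau).
$$

Encode them with $\mathcal C(P-Q,(w-\tau)/Q)$, starting with the rest of $S'$ at position $0$. Each child has at most $w-\tau$ cells and meets at most two classes, so it is zero or light.

In both subcases, $f$ is the sum of two parts, each encoded to tolerate $Q-1$ erasures. ∎

## Appendix B: Proof of Theorem 1

Define, from the leaves upward,

$$
K_v=\mathcal D_v\cup\{x:\ x\in K_{v'}\text{ for at least }k\text{ children }v'\text{ of }v\}.
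$$

**Claim 1.** In a resilient scheme, $K_{\mathrm{master}}=\mathcal D$.

*Proof.* Fix $x$. A node $v$ with $x\notin K_v$ does not store $x$ and has at most $s$ children $v'$ with $x\in K_{v'}$. At every such node, drop the messages of those children. This pattern is allowed. By upward induction, the output of each node with $x\notin K_v$ is independent of $\mathbf g_x$. The master's output depends on $\mathbf g_x$, so $x\in K_{\mathrm{master}}$. ∎

Write $\mu(Y)=|Y|/(rd)$. Then $\mu(\mathcal D_v)\le1$ and $\mu(\mathcal D)=1/r$. Double counting gives

$$
\mu(K_v)\le\mu(\mathcal D_v)+\frac1k\sum_{v'\to v}\mu(K_{v'}). \tag{7}
$$

**Depth.** This step is the counting argument of [1], applied to the sets $K_v$. If every path ending at a worker $v$ has at most $h$ edges, induction in (7) gives $\mu(K_v)\le1+b+\dots+b^h$. At the master we obtain $1/r\le b+\dots+b^L$.

**Number of workers.** Fix $x$. Take the first node $v$ in a topological order with $x\in K_v\setminus\mathcal D_v$. Such a node exists by Claim 1. It has $k$ children $v'$ with $x\in K_{v'}$, and by the choice of $v$ all of them store $x$. Hence $Nr\ge k$.

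**Trees.** Let $\gamma=\log_nb\in(0,1]$ and

$$
\phi(z)=\frac{((n-1)z+1)^\gamma-1}{b-1}.
$$

This function is increasing and concave, with $\phi(0)=0$ and $\phi(1+nz)=1+b\phi(z)$. Suppose the subtree of a worker $v$ has $z$ workers. Treat absent children as subtrees of size zero. Induction, (7) and concavity give

$$
\mu(K_v)\le1+b\,\phi\big((z-1)/n\big)=\phi(z).
$$

At the master, $1/r\le b\,\phi(N/n)$. If $N\le n+\dots+n^L$, this is at most $b+\dots+b^L$. ∎

## Appendix C: Proof of Theorem 2

Part (a) follows from (2) with $m=\min\{N/k,\ b+\dots+b^L\}$. For the rest of this appendix, $b\ge2$.

**Lemma 5.** For every $\varepsilon\in(0,\frac12]$ there are positive integers $A,u_0$, depending only on $\varepsilon$, with the following property. For all integers $H\ge1$, $u\ge u_0$ and $\rho\in\{0,1\}$, there is a plan of depth $H$ and cost at most $b^{H+A}$ on

$$
M\ge(1-\varepsilon)\,u\,\big(b^H+\rho(b+\dots+b^{H-1})\big)
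$$

blocks. Its local parts have at most $u$ blocks in layer $H$ and at most $\rho u$ blocks in the other layers.

*Proof.* All constants implied by $O(\cdot)$ in this proof are absolute.

**Step 1: Parameters.** Put $t_i=\lceil30\ln i\rceil$ and $U_i=4^{t_i+1}i^6$. Note that $(3/4)^{t_i}\le i^{-8}$. Choose $i_0\ge4$, depending only on $\varepsilon$, so large that

$$
\prod_{i\ge i_0}(1-4i^{-2})^{t_i}\ge1-\varepsilon/2 \tag{8}
$$

and, for all $i\ge i_0$,

$$
8(i+1)^4\,t_{i+1}\,(3/4)^{t_i}\le i^{-2},\qquad U_{i+1}\le(3/2)^{t_i}U_i. \tag{9}
$$

Set $u_0=U_{i_0}$. Take $(P_i,Q_i)$ from Lemma 3 with $D=2i^2$, and let $c_i=P_i/Q_i$. Then $Q_i\le4i^4$ and $\max\{2,(1-i^{-2})b\}\le c_i\le b$.

Layer $l$ has *height* $H-l$. Let $h_{i_0}=0$ and $h_{i+1}=h_i+t_i$. Phase $i$ creates the tasks at heights $h<H$ with $h_i\le h<h_{i+1}$. The phases are carried out in decreasing order of $i$, and the first may be shorter than $t_i$ layers.

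Define capacities, measured in blocks, by

$$
w_0=u,\qquad w_{h+1}=(1-4i^{-2})(bw_h+\rho u)\quad\text{for }h_i\le h<h_{i+1}.
$$

Then $\frac32w_h\le w_{h+1}\le(b+1)w_h$, and (8) gives

$$
(1-\varepsilon/2)\,u\,\big(b^h+\rho(1+\dots+b^{h-1})\big)\le w_h\le2ub^h. \tag{10}
$$

Let $\sigma_i$ be the largest power of two not exceeding $w_{h_i}/U_i$. By $u\ge u_0$ and (9), each $\sigma_i$ is a positive integer dividing $\sigma_{i+1}$. The cells of phase $i$ are the consecutive groups of $\sigma_i$ blocks.

For a height $h$ in phase $i$, let $\hat w_h$ be $w_h$ rounded down to a multiple of $4^{t_i}Q_i\sigma_i$. This unit is at most $i^{-2}U_i\sigma_i\le i^{-2}w_h$. Hence $c_i\hat w_h\ge(1-2i^{-2})bw_h$. With $\ell_i=\sigma_i\lfloor\rho u/\sigma_i\rfloor$, we obtain

$$
w_{h+1}-\ell_i\le(1-4i^{-2})bw_h+\sigma_i\le(1-3i^{-2})bw_h\le(1-i^{-2})\,c_i\hat w_h. \tag{11}
$$

Let $M=c_i\hat w_{H-1}$, where $i$ is the phase of height $H-1$. This is a multiple of $\sigma_i$. By (8) and (10), it satisfies the asserted lower bound, and $M\le2ub^H$.

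**Step 2: Construction.** At the start of a phase, take the runs of each current task as its classes. Let $h=h_i+j$ with $0\le j<t_i$, and consider a task of height $h+1$.

Its local part is its restriction to the leftmost $\ell_i$ blocks of its support, or the whole task if the support is smaller. The root is the exception and has no local part. If the remainder is nonzero, apply Lemma 4 to it with $(P_i,Q_i)$, capacity $\hat w_h$ and $\lambda=(3/4)^j$. List each resulting task $\lceil k/Q_i\rceil$ times. The rounding of $\hat w_h$ ensures the integrality conditions of Lemma 4.

At height $h_i$, merge proportional tasks. Tasks of height $0$ are entirely local.

We prove two statements by downward induction:

- **(I)** Every nonzero task created at height $h=h_i+j$ is $(w_h,(3/4)^j)$-light.
- **(II)** Every task created at height $h_i$ has at most $2Q_it_i+1$ runs.

By (I), tasks of height $0$ have at most $u$ blocks, as required.

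For (I), it suffices to show that the remainder passed to Lemma 4 is $(c_i\hat w_h,(3/4)^{j+1})$-light. For the root, this holds by the choice of $M$. For any other parent, let $J$ be its number of classes and put $\theta=(J-1)(3/4)^{j+1}$. The remainder meets at most $J$ classes.

If the parent was created in phase $i$, then $\theta<1$ by (I). By (11), a nonzero remainder has size at most

$$
(1-\theta)w_{h+1}-\ell_i\le(1-\theta)(w_{h+1}-\ell_i)\le(1-\theta)c_i\hat w_h .
$$

If the parent was created in phase $i+1$, then $j+1=t_i$. Statement (II) and (9) give $\theta\le i^{-2}$. The remainder has size at most $w_{h+1}-\ell_i\le(1-\theta)c_i\hat w_h$, again by (11). This proves (I).

**Step 3: Tasks at the end of a phase.** By (I) with $j=0$, a task of height $h_i$ is supported within one run $I$ of its ancestor at the start of the phase. Follow the class $I$ along the path from that ancestor.

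In one step, number the parent's cells in this class $z=0,1,\dots$ from left to right. By the proof of Lemma 4, the child's coefficient on cell $z$ is the parent's coefficient times a factor $\psi(z)$. The function $\psi$ is determined by five integers:

- the number $z_0$ of these cells taken by the local part;
- the parameters $P'$ and $y$ of the cyclic code containing the child;
- the child's index $e$ in that code;
- the offset $o$ for which cell $z$ is placed at position $z+o$.

Indeed, $\psi(z)=0$ if $z<z_0$ or $z+o\notin[0,P'y)$. Otherwise, $\psi(z)$ is the coefficient that Lemma 1 gives to child $e$ on the segment containing $z+o$.

The child has $Q_i$ segments. So one step multiplies the restriction to $I$ by a step function with at most $2Q_i$ jumps. The ancestor is constant on $I$, and there are at most $t_i$ steps. This proves (II) and completes the induction.

**Step 4: Counting.** Every support and every circle in phase $i$ has size at most

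$$
W_i=2U_i(b+1)^{t_i}\le b^{O(\log i)}
$$

in cells, and $P_i\le W_i$. Thus the five integers above have absolute value at most $W_i$.

Up to a scalar, a task of height $h_i$ is determined by the interval $I$ and the functions $\psi$ along its path. There are at most $(M/\sigma_i)W_i$ choices of $I$, and (10) gives $M/\sigma_i\le8U_ib^{H-h_i}$. After merging, the number of tasks at height $h_i$ is therefore at most

$$
8U_i\,b^{H-h_i}\,W_i\,(3W_i)^{5t_i}\le b^{H-h_i+O(\log^2i)}.
$$

Phase $i$ starts from the root or from the merged tasks of height $h_{i+1}$. It multiplies their number by at most $P_i^{t_i}\le b^{O(\log^2i)}$. Hence every height in phase $i$ has at most $b^{H-h_i+O(\log^2i)}$ tasks.

There are at most $t_i$ such heights, and each has weight at most $h_{i+1}\le it_i$ in the cost. Since $h_i\ge i-i_0$ and $b\ge2$, the cost is at most

$$
\sum_{i\ge i_0}b^{H+i_0-i+O(\log^2i)}\le b^{H+i_0+O(1)}\sum_{i\ge1}2^{-i/2}\le b^{H+A}
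$$

for some integer $A=i_0+O(1)$. ∎

Lemma 5 uses a factor $b^A$ more workers than we want, and this factor depends on $b$. We remove it by attaching replicated trees of bounded depth.

**Lemma 6.** For every $\varepsilon\in(0,\frac18]$ there is a positive integer $B$, depending only on $\varepsilon$, such that for every integer $1\le G\le b^L(q/b)^B$,

$$
r^*(kG,L)\le\frac1{(1-2\varepsilon)G}.
$$

*Proof.* Take $A$ and $u_0$ from Lemma 5. Choose $j$ with $2^j\ge\max\{u_0,2/\varepsilon\}$. Then choose $j'\ge2A+2$ with

$$
j(j'+2)\,2^{2A+2-j'}\le\varepsilon, \tag{12}
$$

and let $B=j+j'$.

If $G\le q^L$, use (2). Otherwise $q^L<b^L(q/b)^B$, which forces $L>B$, and so $G>q^B$. Let $H$ be the least integer with $q^Bb^H\ge G$. Then $1\le H\le L-B$.

Put $\Gamma=1+q+\dots+q^{j'}$ and $m=\lfloor(1-\varepsilon)G/\Gamma\rfloor$. Since $\Gamma\le2q^{j'}\le\varepsilon G$,

$$
(1-2\varepsilon)G\le m\Gamma\le(1-\varepsilon)G .
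$$

**The plan.** Apply Lemma 5 with $u=q^j$ and $\rho=0$. It gives $M\ge(1-\varepsilon)q^jb^H\ge m$. Restrict every task to the first $m$ blocks, which now form the whole data set. All linear relations are preserved.

Replace the local computation in layer $H$ by $j$ further layers without local parts. In each, split the support of every task into at most $q$ nearly equal parts, and list each restriction $k$ times. Every task in layer $H+j$ is then a multiple of the indicator of one block. After merging, at most $m$ tasks remain.

Divide each block into $\Gamma$ equal sub-blocks. Make each remaining task the root of a complete $q$-ary tree with $j'$ further layers. Each vertex computes one sub-block locally, lists each child $k$ times, and has the sum over its subtree as its task. The resulting plan has depth $H+B\le L$ and load $1/(m\Gamma)$.

**The workers.** We have $T_{H+i}\le q^iT_H$ for $0\le i<j$. By Lemma 2, the number $N'$ of workers in the first $H+j-1$ layers satisfies

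$$
N'\le k\sum_{l=1}^{H+j-1}(H+j-l)T_l\le kj\,q^jb^{H+A}\le kj\,q^{2A+2-j'}G.
$$

The last step uses $q^Bb^{H-1}<G$ and $b\le q^2$.

For the other layers, consider the excess $\Delta_l=N_l-kT_l$. Lemma 2 gives $\Delta_{H+j}\le N'$. Suppose a task in one of the trees has $k+x$ workers. Each of its children is requested $k(k+x)$ times. Since $k^2+n-1\le kn$, the child gets

$$
\max\{k,\lceil k(k+x)/n\rceil\}\le k+kx/n
$$

workers. The $q$ children together have excess at most $qkx/n\le x$. Hence $\Delta_l\le N'$ in each of the last $j'+1$ layers.

By (12), the total number of workers is at most

$$
km\Gamma+(j'+2)N'\le(1-\varepsilon)kG+\varepsilon kG=kG. \qquad ∎
$$

**Proof of (c).** It suffices to obtain a factor $1+O(\varepsilon)$ for $\varepsilon\le\frac18$. Write $r_{\mathsf{CR}}=r_{\mathsf{CR}}(L)$, and note that

$$
b^L\le1/r_{\mathsf{CR}}\le b^L/(1-1/b)\le2b^L,\qquad q/b\ge2/3.
$$

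If $k\le N\le k/(2(3/2)^Br_{\mathsf{CR}})$, Lemma 6 applies to $G=\lfloor N/k\rfloor$. This proves the second bound.

For the first bound, suppose first that $b\le B/\varepsilon$. Apply Lemmas 5 and 2 with $H=L$, $u=u_0$ and $\rho=1$. The load is at most $r_{\mathsf{CR}}/(1-\varepsilon)$, and the number of workers is at most $kb^{L+A}\le(B/\varepsilon)^Ak/r_{\mathsf{CR}}$.

Now suppose $b>B/\varepsilon$. Then $(q/b)^B\ge1-B/b\ge1-\varepsilon$. So $G=\lfloor b^L(q/b)^B\rfloor$ satisfies

$$
\frac{(1-2\varepsilon)(1-\varepsilon)}{r_{\mathsf{CR}}}\le(1-2\varepsilon)b^L\le G\le\frac1{r_{\mathsf{CR}}}.
$$

Lemma 6 gives load $(1+O(\varepsilon))r_{\mathsf{CR}}$ with at most $k/r_{\mathsf{CR}}$ workers.

**Proof of (b).** Let $C_1\ge1$ be the constant of (c) for $\varepsilon=1$, and put $z=\min\{N/k,\ 1/(C_1r_{\mathsf{CR}})\}$. If $z\ge1$, apply (c) with $k\lfloor z\rfloor$ workers to get load at most $2/\lfloor z\rfloor\le4/z$. If $z<1$, then (2) with $m=1$ gives load $1<1/z$. Thus $C=4C_1$ suffices. ∎

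## Appendix D: Proof of Theorem 3

**Converse.** Use $K_v$ and $\mu$ from Appendix B, and put $R=Nr$. Let $X$ be the set of points stored by at most $2R$ workers. Markov's inequality gives $\mu(X)\ge1/(2r)$.

**Claim 2.** If $\mu(K_v\cap X)=\omega>0$, there is a node $v'$ with $\mu(K_{v'}\cap X)\ge\omega/(8R)$ and a path from $v'$ to $v$ of length at least $\max\{0,\log_n(\omega/8)\}$.

*Proof.* Let $Y=K_v\cap X$ and $x,y\in Y$. If $v$ stores neither point, each lies in the sets $K$ of at least $k$ children. Since $2k>n$, one child has both. Descending in this way, we reach a node $v'$ that has $x,y\in K_{v'}$ and stores one of them. Counting ordered pairs gives

$$
\omega^2\le2\sum_{v'}\mu(\mathcal D_{v'}\cap Y)\,\mu(K_{v'}\cap Y),
$$

where $v'$ ranges over $v$ and its descendants.

We have $\sum_{v'}\mu(\mathcal D_{v'}\cap Y)\le2R\omega$. So nodes with $\mu(K_{v'}\cap Y)<\omega/(8R)$ contribute at most $\omega^2/2$ to the right side. Every other node contributes at most $2\omega$, so there are at least $\omega/4$ of them. Fewer than $2n^h$ nodes have a path of length at most $h$ to $v$. The claim follows. ∎

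Apply Claim 2 repeatedly, starting at the master, and concatenate the paths. With $\Lambda=\ln(1/(16r))\ge0$, comparison with an integral gives

$$
L\ln n\ge\sum_{j\ge0}\max\{0,\ \Lambda-j\ln(8R)\}\ge\frac{\Lambda^2}{2\ln(8R)}.
$$

This is (4).

For the lower bound in (5), note that $Nr\ge k\ge2$, so $\ln(8Nr)\le4\ln(Nr)$. If $r\ge N^{-1/2}$, then $\ln(Nr)\ge\frac12\ln N\ge\ln^2N/(2L)$. Otherwise $\Lambda\ge\frac13\ln N$ for large $N$, and (4) applies.

**Achievability.** Fix integers $a,m\ge1$ and use $M=2^{am}$ blocks. Call a dyadic interval *aligned* if its length is a power of $2^a$. The *home* of a proper dyadic interval is the smallest aligned dyadic interval strictly containing it.

A *configuration* is a list of at most $t$ disjoint dyadic intervals, ordered from left to right. Each task carries a configuration. It is constant on each of these intervals and zero elsewhere. The root carries the single interval of all blocks.

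Process each task by the first applicable rule.

1. If some interval is not aligned, halve a longest such interval.
2. If the last interval has more than one block, halve it.
3. Compute the last interval, a single block, locally. List the remainder, if any, $k$ times.

If a halving leaves at most $t$ intervals, list the task $k$ times with its refined configuration.

If it leaves $t+1$ intervals, partition $[n]$ into $t+1$ sets of size at most $n-k$, one for each interval. This is possible because $(t+1)(n-k)\ge n$. Assign each interval to the children outside its set, and apply Lemma 1 with $(P,Q)=(n,k)$. Each child then has $t$ intervals.

Within each layer, merge tasks with equal configurations and coefficients. The load is $1/M$.

*Depth.* An aligned interval of length $2^{a(m-\ell)}$ has *level* $\ell\in\{0,\dots,m\}$. Call a configuration aligned if all its intervals are. To such a configuration, associate the sorted vector of its levels, padded with $m+1$ to length $t$.

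Along a path, consider two successive aligned configurations. The last interval of the first, of some level $\ell$, disappears. Other intervals may disappear, and every new interval has level $\ell+1$. So the vector strictly increases in lexicographic order. A path therefore has at most $(m+2)^t$ aligned configurations.

Between two of them there is one application of rule 2 or 3. It is followed by at most $t$ halvings at each of $a-1$ non-aligned lengths. Hence the depth is at most

$$
L_0=at(m+2)^t .
$$

*Number of workers.* In every configuration, the home of each interval contains all later intervals. Rule 1 preserves this, because both halves keep the old home. Rule 2 preserves it, because the halves come last and share a home. Deleting intervals also preserves it.

There are fewer than $2M$ choices for the last interval. Every other interval has one of at most $m$ homes, and each home is the home of $2^{a+1}-2$ intervals. So there are at most $2M(m2^{a+1})^{t-1}$ configurations.

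Each coefficient is a product of at most $L_0$ factors from Lemma 1. These factors take at most $n2^n$ values, so each coefficient takes at most $(L_0+1)^{n2^n}$ values. By Lemma 2, the number of workers is at most

$$
kL_0^2\cdot2M(m2^{a+1})^{t-1}(L_0+1)^{tn2^n}\le M\,2^{a(t-1)}L_0^{\kappa},
$$

where $\kappa$ depends only on $n$.

*Choice of parameters.* Put

$$
V=t(3\log_2N)^t,\qquad a=\big\lceil(V/L)^{1/(t-1)}\big\rceil,\qquad Z=2^{a(t-1)}V^\kappa .
$$

Let $m$ be the largest integer with $2^{am}Z\le N$.

If $m\ge1$, then $am\le\log_2N$, so $L_0\le V/a^{t-1}\le\min\{L,V\}$. The scheme has at most $N$ workers, depth at most $L$, and load $2^{-am}<2^aZ/N$.

If $m\le0$, then $2^aZ/N>1$, and the load $1$ given by (2) satisfies the same bound.

In both cases,

$$
\ln\big(Nr^*(N,L)\big)\le at\ln2+\kappa\ln V,
$$

which gives the upper bound in (5). ∎
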